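# SHARP DIMENSION THRESHOLDS FOR THE SOLVABILITY OF AN ITERATIVE PROCEDURE FOR GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The procedure
$$0\in f(x_n)+F(x_{n+1})$$
can make a step only if $-f(x_n)$ lies in the range of $F$. Marinov's convergence theorem for it assumes that $(g+F)^{-1}$ is Aubin continuous, with a constant $M$, for some function $g$ with Lipschitz derivative. We ask how small the range of $F$ can be when $g$ is only differentiable and $\ell$-Lipschitz, with zero derivative at the solution. The spaces are finite-dimensional, and the target space $Y$ has dimension $m\ge2$.

We prove that the infimum of the products $M\ell$ for which the range can lie in countably many segments is the largest projection constant of a hyperplane of $Y$. For the Euclidean norm this number is $1$. For the maximum norm and $1\le k<m$, the corresponding threshold for Hausdorff dimension at most $k$ is $\max\{1,\,2-2k/m\}$. We also show that a typical compact-valued Lipschitz map from a ball of $Y$ to a space of dimension at least two has a graph of topological dimension one.

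2020 *Mathematics Subject Classification:* 47H04, 49J53, 65K10, 46B20.

*Key words:* Set-valued maps, generalized equation, Aubin continuity, projection constant, Hausdorff dimension.

**1. Introduction.** Consider the generalized equation
$$\text{(1)}\qquad 0\in f(x)+F(x),$$
in which a function $f$ and a set-valued map $F$ with closed graph act from $X$ to $Y$. After a translation, we may suppose that $x^*=0$ is a solution and that $f(0)=0$.

A. L. Dontchev [6] established the local convergence of Newton's method for (1) under Aubin continuity. M. H. Geoffroy and A. Pietrus [10] treated nonsmooth functions $f$ which have a point-based approximation. R. T. Marinov [15] used no approximation of $f$ and studied the method
$$\text{(2)}\qquad 0\in f(x_n)+F(x_{n+1}),\qquad n=0,1,\dots$$
He takes $f$ to be $K$-Lipschitz and imposes regularity on the auxiliary map $P=g+F$, where $g$ is differentiable and $g(0)=0$. Suppose that $P^{-1}$ is Aubin continuous at $(0,0)$ with constant $M$, that $\|\nabla g(0)\|\le p$ with $2MK<1-Mp$, and that $\nabla g$ is Lipschitz. Then (2) admits a Q-linearly convergent sequence from every starting point near $0$ [15, Theorem 4.1]. The last assumption is hypothesis (H4) of [15], and our question is what remains without it.

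Two substitutes for (H4) are known. First, if $g$ is $\ell$-Lipschitz and $M\ell<1$, then $F^{-1}$ is Aubin continuous by the Lyusternik–Graves theorem [8]. The constant $1$ is sharp for this conclusion [7], but the linear perturbations which show this violate $Mp<1$. Second, if the spaces are finite-dimensional and $P$ is linear, then Brouwer's theorem makes any bound on $\ell$ unnecessary for the solvability of (2) near $0$. This goes back to H. Halkin [11]; a quantitative form is due to R. Cibulka, M. Fabian and A. Y. Kruger [5, Theorem 3.4]. That argument uses a continuous selection of $P^{-1}$, and classical examples show that continuous set-valued maps need not have one [1, Chapter 1].

We measure the resulting loss when $\nabla g(0)=0$, $X$ is finite-dimensional and $2\le m=\dim Y<\infty$. For every norm on $Y$, the range of $F$ can be a null set as soon as $M\ell$ is allowed to exceed $1$. Method (2) may then be unable to start from almost every point. How much further the range can shrink depends on the norm. For the Euclidean norm, its Hausdorff dimension can fall at once from $m$ to $1$. For the maximum norm, it is always at least
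$$m\left(1-\frac{M\ell}{2}\right),$$
and this bound gives the exact threshold for each dimension from $1$ to $\lceil m/2\rceil-1$. For an arbitrary norm, the threshold for dimension one is the largest projection constant of a hyperplane. We know of no earlier estimates of this kind beyond $M\ell=1$. They concern the solvability of (2), not its convergence, and we do not decide whether the thresholds themselves are attained.

If $g$ is not required to be Lipschitz, one map $P$ can exhibit the collapse at every point of its graph. We deduce this from the fact that typical Lipschitz set-valued maps with values in the plane have one-dimensional graphs. Open maps which raise dimension go back to A. N. Kolmogorov [14], and Lipschitz quotient maps defined on metric trees were studied in [13]. Here the open map is a linear projection restricted to a compact subset of $\mathbf R^{m+2}$.

Section 2 contains the tools that we use. Section 3 gives two constructions of Lipschitz set-valued maps. In Section 4 we prove the lower bounds, determine the thresholds and return to method (2).

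All spaces below are real, normed and finite-dimensional, and $m=\dim Y\ge2$. We write $B_r(x)$ for a closed ball, $B_r=B_r(0)$, $Y^*$ for the dual space and $\mathcal H^k$ for Hausdorff measure. The space $\mathbf R^m$ with the maximum norm is denoted by $\ell_\infty^m$. Products carry the maximum norm unless stated otherwise. Besides the given norm $\|\cdot\|$, we fix an inner product on $Y$ whose norm satisfies $\|v\|\le|v|\le C\|v\|$.

**2. Preliminaries.** The excess of a set $A$ over a set $A'$ is $e(A,A')=\sup_{x\in A}\operatorname{dist}(x,A')$.

**Definition 2.1.** *A map $\Gamma$ with nonempty closed values is $M$-Lipschitz if $e(\Gamma(y),\Gamma(y'))\le M\|y-y'\|$ for all $y,y'$ in its domain. A map $\Gamma:Y\to2^X$ with $0\in\Gamma(0)$ is Aubin continuous at $(0,0)$ with constant $M$ if, for some $a>0$,*
$$e(\Gamma(y)\cap B_a,\Gamma(y'))\le M\|y-y'\|\qquad\text{for all }y,y'\in B_a.$$

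We quote the Lyusternik–Graves theorem [8, Theorem 5E.1] and a consequence of Eilenberg's inequality [16, Theorem 7.7].

**Lemma 2.2.** *Let $P:X\to2^Y$ have closed graph, and let $P^{-1}$ be Aubin continuous at $(0,0)$ with constant $M$. If $g(0)=0$, $g$ is $\ell$-Lipschitz near $0$ and $M\ell<1$, then $(P-g)^{-1}$ is Aubin continuous at $(0,0)$.*

**Lemma 2.3.** *If $Z\subset Y$, $\mathcal H^{k+1}(Z)=0$ and $L:Y\to\mathbf R^k$ is linear, then $\mathcal H^1(Z\cap L^{-1}(t))=0$ for almost every $t\in\mathbf R^k$.*

The largest projection constant of a hyperplane is
$$\pi(Y)=\sup_H\ \min\{\|Q\|: Q\text{ is a linear projection of }Y\text{ onto }H\},$$
where $H$ runs over the subspaces of dimension $m-1$. One has $1\le\pi(Y)\le2-2/m$ [3]. For $m\ge3$, the equality $\pi(Y)=1$ characterizes Euclidean norms [12].

We shall define set-valued maps by saying how a point reacts to the motion of the argument. The device is borrowed from the nonanticipating strategies of differential games, and is related to the use of trees in [13].

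Let $\Omega$ be either a ball of $Y$ or $Y\setminus\{0\}$, and fix $y_0\in\Omega$. A *path* is a polygonal curve $u:[0,S]\to\Omega$, $S\ge0$, with $u(0)=y_0$ and $\|u'\|=1$. An *$M$-response* assigns to each path $u$ an $M$-Lipschitz curve $x_u:[0,S]\to X$, in such a way that $x_u(s)$ depends only on the restriction of $u$ to $[0,s]$.

**Lemma 2.4.** *For every $M$-response, the map*
$$\Gamma(y)=\operatorname{cl}\{x_u(S): u:[0,S]\to\Omega\text{ is a path with }u(S)=y\}$$
*is $M$-Lipschitz on $\Omega$.*

P r o o f. Any two points $y,y'\in\Omega$ are joined in $\Omega$ by a polygonal curve of length less than $\|y-y'\|+\varepsilon$. In particular, the values are nonempty. Appending this curve to a path which ends at $y$ leaves the earlier response unchanged, and moves its terminal point by at most $M(\|y-y'\|+\varepsilon)$. Take closures and let $\varepsilon\to0$. □

**3. Two constructions of Lipschitz maps.** Call a set *$k$-thin* if it is closed and is a countable union of compact convex sets of dimension at most $k$. The first construction moves every point of $Y$ into a $k$-thin set by a small set-valued displacement. Its Lipschitz constant is governed by the following property of the norm.

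**Definition 3.1.** *Let $1\le k<m$ and $\lambda\ge1$. The space $Y$ has property $(k,\lambda)$ if, for every nonzero $\xi\in Y^*$, there are a subspace $E$ of dimension at most $k$ and a function $h:Y\to Y$ such that*
$$v-h(v)\in E,\qquad \xi(h(v))\le0,\qquad \|h(v)\|\le\lambda\|v\|\qquad(v\in Y).$$

**Lemma 3.2.** *Every space $Y$ has properties $(m-1,1)$ and $(1,\pi(Y))$. The space $\ell_\infty^m$ has property $(k,\max\{1,2-2k/m\})$ for $1\le k<m$.*

P r o o f. For the first property, take a unit vector $v_0\in\ker\xi$ and a functional $\eta$ with $\|\eta\|=\eta(v_0)=1$. Put $E=\ker\eta$ and $h(v)=\eta(v)v_0$. For the second, let $h$ be a projection of least norm onto $\ker\xi$, and let $E=\ker h$.

Now let $Y=\ell_\infty^m$ and $\lambda=\max\{1,2-2k/m\}$. By symmetry and homogeneity we may assume that $\xi_1\ge\dots\ge\xi_m\ge0$, $\sum\xi_j=1$ and $\|v\|=1$. Set
$$s=\xi_1+\dots+\xi_{k-1},\qquad a=1-(1+\lambda)s,\qquad d=m-k+1.$$
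If $a\le2\xi_k$, let $E$ be spanned by the first $k$ coordinate vectors, and obtain $h(v)$ by replacing the first $k$ coordinates of $v$ with $-\lambda$. Then
$$\xi(h(v))\le1-(1+\lambda)(s+\xi_k)\le a-2\xi_k\le0.$$

Suppose that $a>2\xi_k$. We use weights modelled on the minimal projections of J. Blatter and E. W. Cheney [2]. Put $b_j=0$ for $j<k$ and $b_j=1/(a-2\xi_j)$ for $j\ge k$. Since $1-s\le d/m$, we have $\lambda\ge2(1-s)(1-1/d)$. This is equivalent to
$$(\lambda-1)(1-s)\ge a-2(1-s)/d,$$
and the right-hand side is at least $a-2\xi_k>0$. Jensen's inequality for $t\mapsto t/(a-2t)$ therefore gives
$$\text{(3)}\qquad(\lambda-1)\,\xi(b)\ge\frac{(\lambda-1)(1-s)}{a-2(1-s)/d}\ge1.$$

Let $E$ be spanned by $b$ and the first $k-1$ coordinate vectors. Let $t=\min_{j\ge k}(v_j+\lambda)/b_j\ge0$, the minimum being attained at $j=i$. Give $h(v)$ the coordinates $-\lambda$ for $j<k$ and $v_j-tb_j$ for $j\ge k$. They all lie in $[-\lambda,1]$, and $v-h(v)\in E$. Using $\xi(b)\ge\xi_ib_i$ and (3), we obtain
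$$\begin{aligned}\xi(h(v))&\le-\lambda s+(1-s)-2\xi_i+\xi_i(1+v_i)-(v_i+\lambda)\frac{\xi(b)}{b_i}\\&\le a-2\xi_i-(\lambda-1)\frac{\xi(b)}{b_i}=\frac{1-(\lambda-1)\xi(b)}{b_i}\le0.\qquad\square\end{aligned}$$

**Theorem 3.3.** *Let $Y$ have property $(k,\lambda)$, let $\varepsilon>0$, and let $\omega:Y\to[0,\infty)$ be continuous and vanish exactly at $0$. There are a $k$-thin set $Z$ and a $(\lambda+\varepsilon)$-Lipschitz map $W:Y\to2^Y$ such that*
$$W(y)\subset B_{\omega(y)}\quad\text{and}\quad y-W(y)\subset Z\qquad\text{for all }y\in Y.$$

P r o o f. We make a point $z$ follow a given path while staying in $Z$. The values of $W$ will be the possible lags.

*Constants.* Choose $\beta\in(0,1]$ with $2\lambda\beta\le\varepsilon$, and put
$$D=3\lambda C,\qquad\theta=\beta/D\le1/3,\qquad\sigma=\theta^3/6,$$
$$r(y)=\inf_{v\in Y}\{\omega(v)/3+\sigma|y-v|\}.$$
The function $r$ is $\sigma$-Lipschitz for $|\cdot|$ and positive off the origin. Also $r(y)\le\min\{\omega(y)/3,\sigma|y|\}$. Nets and lengths of segments in this proof refer to $|\cdot|$.

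*The set $Z$.* Fix a finite $\sigma$-net of the Euclidean unit sphere. For each $\nu$ in this net, take $E_\nu$ and $h_\nu$ from Definition 3.1 with $\xi=\langle\nu,\cdot\rangle$. Fix also a set $A\subset Y\setminus\{0\}$, locally finite in $Y\setminus\{0\}$, which has a point within $\sigma r(y)/2$ of every $y\ne0$.

For every $a\in A$ and every $\nu$, consider the disc
$$\Delta_{a,\nu}=\{a+v: v\in E_\nu,\ |v|\le r(a)\}.$$
Mark a finite $\sigma r(a)$-net in it. The disc misses $0$, and $r\le2r(a)$ on it. We can therefore join each mark to a point of $A$ by a segment of length at most $\sigma r(a)$.

Let $Z$ consist of the origin and all these discs and segments. Finitely many of them are attached to each $a$, and they lie within $2\sigma|a|$ of $a$. Hence the family is locally finite off the origin, and $Z$ is $k$-thin.

*The response.* Take $\Omega=Y\setminus\{0\}$ and $y_0\in A$. Given a path $u$, we define $z(s)\in Z$ and $w(s)=u(s)-z(s)$ in rounds, starting from $z(0)=y_0$. Choices from finite sets are made according to fixed orderings. A round begins at a time $s_0$ at which
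$$\text{(4)}\qquad z(s_0)=a\in A,\qquad \alpha:=|w(s_0)|\le R:=r(a).$$
Choose $\nu$ in the net with $|w(s_0)-\alpha\nu|\le\sigma R$.

The first part of the round lasts $T=\theta R/D$. During it we put
$$w'=h_\nu(u'+\beta\nu)-\beta\nu,$$
which is piecewise constant. Then
$$z'\in E_\nu,\qquad\langle\nu,w'\rangle\le-\beta,\qquad\|w'\|\le\lambda(1+2\beta),\qquad|w'|\le D.$$
As $|z'|\le2D$ and $2DT\le R$, the point $z$ stays in $\Delta_{a,\nu}$. Moreover,
$$|\alpha\nu+w(s_0+T)-w(s_0)|^2\le\alpha^2-2\alpha\theta^2R+\theta^2R^2\le(1-\theta^2)R^2.$$
The last inequality holds at $\alpha=0$ and $\alpha=R$, and hence between them by convexity. Thus
$$|w(s_0+T)|\le(1-\theta^2/2+\sigma)R.$$

The second part lasts $2\sigma R/\beta=\theta^2R/(3D)$. During it $z$ moves, at constant Euclidean speed, straight to a nearest mark of the disc and then along the attached segment to a point $a'\in A$. The route has length at most $2\sigma R$, so $|z'|\le\beta$. Again $\|w'\|\le\lambda(1+2\beta)$ and $|w'|\le D$. Since $|a'-a|\le2R$, at the end of the round we have
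$$|w|\le(1-\theta^2/6+\sigma)R\le(1-2\sigma)R\le r(a').$$
This restores (4).

A round lasts at most $R/D$. Throughout it, therefore, $|w|\le2R$ and $|u-a|\le2R$. It follows that $|r(u)-R|\le R/3$, and so
$$\|w\|\le3r(u)\le\omega(u).$$
On a given path $r(u)$ is bounded away from zero, so finitely many rounds exhaust the path; the last may be unfinished. No choice depends on the future of $u$. Hence $u\mapsto w$ is a $(\lambda+\varepsilon)$-response.

Lemma 2.4 gives $W$ on $Y\setminus\{0\}$. Both required inclusions survive the closure, because $Z$ is closed. Finally put $W(0)=\{0\}$. The Lipschitz inequality extends to the origin because $\omega(y)\to0$ as $y\to0$. □

The second construction concerns the graph itself. Fix a closed ball $\Omega\subset Y$ of positive radius and a number $M>0$. Let $\mathcal L$ be the space of $M$-Lipschitz maps from $\Omega$ to the nonempty compact subsets of $X$. It is complete for the uniform Hausdorff distance. For the standard facts on covering dimension used below, see [9].

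**Theorem 3.4.** *If $\dim X\ge2$, the maps whose graphs have covering dimension one form a residual, and hence dense, subset of $\mathcal L$.*

The restriction on $X$ is necessary. For $X=\mathbf R$, the graph of the continuous selection $\max\Gamma$ is homeomorphic to $\Omega$.

P r o o f. Every $\Gamma\in\mathcal L$ has a Lipschitz selection over a segment: choose nearest points successively along finer and finer partitions, and apply the Arzelà–Ascoli theorem. So every graph contains an arc and has dimension at least one.

Let $\mathcal U_\varepsilon$ be the set of maps whose graphs can be covered by finitely many open subsets of $Y\times X$ of diameter less than $\varepsilon$, no three of which have a common point. It is open, since graphs are compact. A map belonging to every $\mathcal U_{1/n}$ has a graph of dimension at most one. By Baire's theorem, it suffices to show that $\mathcal U_\varepsilon$ is dense.

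Let $\Gamma\in\mathcal L$. After multiplying it by a number slightly less than $1$, we may assume that it is $M'$-Lipschitz with $M'<M$. Take a small $T>0$, and then $\delta\in(0,T]$ with
$$M'(T+\delta)+3\delta\le MT.$$
Let $\{(y_i,x_i)\}$ be a finite $\delta$-net in the graph. Choose distinct points $a_i\in B_\delta(x_i)$ so that no three are collinear and no other point lies on three of the segments $[a_i,a_{i'}]$. This can be done one point at a time: each new point need only avoid finitely many lines, and $\dim X\ge2$.

Fix an index $i_0$, put $i_{-1}=i_0$, and let $u$ be a path starting at $y_{i_0}$. At time $jT$, $j\ge1$, let $i_j$ be the least index with
$$\|y_{i_j}-u(jT)\|\le\delta,\qquad\|a_{i_j}-a_{i_{j-1}}\|\le MT.$$
Such an index exists. Indeed, $\Gamma(u(jT))$ has a point $x$ within $M'(T+\delta)$ of $x_{i_{j-1}}$, and $(u(jT),x)$ is within $\delta$ of the net. During $[jT,(j+1)T]$, $j\ge0$, let $x_u$ move linearly from $a_{i_{j-1}}$ to $a_{i_j}$. This is an $M$-response.

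Let $\Gamma'\in\mathcal L$ be the union, over all $i_0$, of the maps given by Lemma 2.4. Then $a_i\in\Gamma'(y_i)$ for all $i$. Moreover, the graph of $\Gamma'$ lies in the union of the sets
$$\text{(5)}\qquad\bigl(B_{3T}(y_i)\cap B_{3T}(y_{i'})\bigr)\times[a_i,a_{i'}],\qquad\|a_i-a_{i'}\|\le MT.$$
These two facts give, for every $y\in\Omega$,
$$e(\Gamma(y),\Gamma'(y))\le(M+2)T,\qquad e(\Gamma'(y),\Gamma(y))\le(4M+1)T.$$

Let $N$ be the union of the segments $[a_i,a_{i'}]$. For each $x\in N$ there are at most two indices such that every segment through $x$ has one of the corresponding points $a_i$ as an endpoint. The same indices serve for all segments meeting a small neighborhood of $x$. Since $N$ is a finite one-dimensional polyhedron, we can cover it by finitely many open sets $O\subset X$ of diameter less than $T$, each inside such a neighborhood and no three having a common point.

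By (5), the part of the graph of $\Gamma'$ in $Y\times O$ lies in $(V_1\cup V_2)\times O$, where $V_1,V_2$ are open balls of radius $4T$. If these balls are disjoint, use the two sets $V_1\times O$ and $V_2\times O$. Otherwise use their union. The resulting sets cover the graph, have diameter at most $16T$, and no three have a common point. For small $T$, the map $\Gamma'$ thus belongs to $\mathcal U_\varepsilon$ and is as close to $\Gamma$ as we wish. □

**4. Solvability analysis of method (2).** Fix $Y$ and let $\Lambda>0$. A pair $(F,g)$, defined on some finite-dimensional space $X$, is called *$\Lambda$-admissible* if the following conditions hold.

(A1) $F:X\to2^Y$ has closed graph and $0\in F(0)$. Empty values are allowed.

(A2) $g:X\to Y$ is Fréchet differentiable near $0$, with $g(0)=0$ and $\nabla g(0)=0$.

(A3) $(g+F)^{-1}$ is Aubin continuous at $(0,0)$ with a constant $M>0$.

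(A4) $g$ is $\ell$-Lipschitz near $0$, and $M\ell\le\Lambda$.

These are the assumptions of [15] on $F$ and $g$, with $p=0$ and with (A4) in place of (H4). The small right-hand sides for which a step of (2) has a small solution form the set
$$\mathcal R(r)=F(B_r)\cap B_r.$$
For $1\le k<m$, let $\tau_k(Y)$ be the infimum of the numbers $\Lambda$ for which some $\Lambda$-admissible pair has $\mathcal H^{k+1}(\mathcal R(r))=0$ for some $r>0$. Our main result is the following.

**Theorem 4.1.** *Let $2\le m=\dim Y<\infty$. Then:*

(i) $\tau_{m-1}(Y)=1$.

(ii) *$\tau_1(Y)=\pi(Y)$. In particular, if $Y$ is Euclidean, then $\tau_k(Y)=1$ for $1\le k<m$.*

(iii) *$\tau_k(\ell_\infty^m)=\max\{1,\,2-2k/m\}$ for $1\le k<m$.*

*In each of these cases, for every $\Lambda>\tau_k(Y)$ there is a $\Lambda$-admissible pair with $\dim X=m+1$ such that the whole range of $F$ lies in a $k$-thin set. On the other hand, $\mathcal H^1(\mathcal R(r))>0$ for all $r>0$ and all admissible pairs, whatever the value of $\Lambda$.*

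The proof rests on two propositions. The first supplies the examples.

**Proposition 4.2.** *Let $Y$ have property $(k,\lambda)$ and let $\Lambda>\lambda$. Give $X=Y\times\mathbf R$ any norm between $\max\{\|w\|,|t|\}$ and $\|w\|+|t|$. There is a $\Lambda$-admissible pair on $X$ such that $F(X)$ lies in a $k$-thin set. Moreover, $g$ is $C^\infty$ off the origin and $g(x)=O(e^{-1/\|x\|})$ as $x\to0$.*

P r o o f. Choose $\varepsilon>0$ with $(\lambda+2\varepsilon)(1+2\varepsilon)\le\Lambda$. Since $\int_1^\infty ds/s$ diverges, there is a smooth function $\chi:[0,\infty)\to[0,1]$ with compact support such that $\chi=1$ on $[0,C]$ and $s|\chi'(s)|\le\varepsilon/C$. The map $\gamma(w)=\chi(|w|)w$ is smooth and compactly supported. It is the identity on $B_1$, and $\|\nabla\gamma\|\le1+\varepsilon$.

For $t>0$ put $\rho(t)=\delta e^{-1/t}$, and define
$$g(w,t)=\rho(t)\,\gamma(w/\rho(t))\quad(t>0),\qquad g(w,t)=0\quad(t\le0).$$
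This function vanishes near every point $(w,0)$ with $w\ne0$, so it is smooth off the origin. It has the stated decay, which gives (A2). For $t>0$ and $v=w/\rho(t)$,
$$\partial_wg=\nabla\gamma(v),\qquad\partial_tg=\rho'(t)\bigl(\gamma(v)-\nabla\gamma(v)v\bigr).$$
Choose $\delta>0$ so small that $\|\partial_tg\|\le\varepsilon$. Then $g$ is $(1+2\varepsilon)$-Lipschitz.

Take $W$ and $Z$ from Theorem 3.3 with $\omega(y)=\rho(\varepsilon\|y\|)$ and $\omega(0)=0$. Set
$$\Gamma(y)=W(y)\times\{\varepsilon\|y\|\},\qquad F=\Gamma^{-1}-g.$$
The map $(g+F)^{-1}=\Gamma$ is $(\lambda+2\varepsilon)$-Lipschitz, has closed graph and satisfies $\Gamma(0)=\{0\}$. Hence (A1), (A3) and (A4) hold. If $x=(w,t)\in\Gamma(y)$, then either $x=0$ or $\|w\|\le\rho(t)$. In both cases $g(x)=w$, and therefore $y-g(x)\in Z$. Thus $F(X)\subset Z$. □

The second proposition gives the lower bounds.

**Proposition 4.3.** *Let $\Lambda\ge1$ and $0\le k<m$. Let $\xi\in Y^*$ have norm one and belong to the convex hull of $\eta_1,\dots,\eta_N\in Y^*$. Suppose that*
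$$\text{(6)}\qquad\|\xi-\eta\|>\Lambda\|\eta\|$$
*whenever $\eta$ is a convex combination of at most $k$ of the $\eta_i$. Then $\mathcal H^{k+1}(\mathcal R(r))>0$ for every $\Lambda$-admissible pair and every $r>0$.*

Condition (6) is void for $k=0$. To prove the proposition we need a test function which is close to $\xi$ but has a very different derivative on the range of $F$. For $I\subset\{1,\dots,N\}$, put
$$C_I=\operatorname{conv}\bigl(\{0\}\cup\{\eta_i:i\in I\}\bigr),$$
and let $\mathcal C$ be the union of the sets $C_I$ with $|I|\le k$. The first step below is a form of the pyramid construction in the calculus of variations; see [4].

**Lemma 4.4.** *Let $Z\subset Y$ be compact with $\mathcal H^{k+1}(Z)=0$, and let $\delta>0$. There is a smooth function $\psi:Y\to\mathbf R$ such that $|\psi(z)-\xi(z)|\le3\delta$ and $\nabla\psi(z)\in\mathcal C$ for all $z\in Z$.*

P r o o f. By Carathéodory's theorem we may discard some of the $\eta_i$ and assume that they are affinely independent. For a finite set $A\subset Y$, put
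$$l_{a,i}(z)=\xi(a)+\eta_i(z-a),\qquad\psi_0=\min_{a\in A}\max_i\,l_{a,i}.$$
Since $\xi$ is in the convex hull of the $\eta_i$,
$$0\le\psi_0(z)-\xi(z)\le\max_i\|\eta_i-\xi\|\operatorname{dist}(z,A).$$
Choose $A$ so that the right-hand side is less than $\delta$ on $Z$.

Let $S$ be the set of points at which $k+1$ of the functions $l_{a,i}$, with different indices $i$, take the same value. By affine independence, $S$ is a finite union of affine subspaces of codimension $k$. Translating $A$ translates $S$ by the same vector. By Lemma 2.3, an arbitrarily small translation therefore ensures that $\mathcal H^1(Z\cap S)=0$. For $k=0$ this holds by assumption.

The function $\psi_0$ is Lipschitz, so $\psi_0(Z\cap S)$ is a compact null subset of $\mathbf R$. Choose a continuous function $\phi:\mathbf R\to[0,1]$ which vanishes near this set and equals $1$ outside a set of measure less than $\delta$. Then
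$$\psi_1(z)=\int_0^{\psi_0(z)}\phi(s)\,ds$$
is Lipschitz and differs from $\xi$ by at most $2\delta$ on $Z$.

Near a point of $Z\cap S$, the function $\psi_1$ is constant. For $z\in Z\setminus S$, let $I$ consist of the indices $i$ such that $l_{a,i}(z)=\psi_0(z)$ for some $a$. Then $|I|\le k$. Almost everywhere near $z$, the derivative of $\psi_0$ is one of the $\eta_i$ with $i\in I$, and so $\nabla\psi_1\in C_I$.

By compactness there is $\varepsilon>0$ such that, on each ball $B_\varepsilon(z)$ with $z\in Z$, the derivative $\nabla\psi_1$ lies almost everywhere in a single set $C_I$ with $|I|\le k$. These sets are closed and convex. Convolution of $\psi_1$ with a nonnegative mollifier of sufficiently small support gives $\psi$. □

P r o o f  o f  P r o p o s i t i o n 4.3. Since $\Lambda\ge1$, for $0\le t\le1$ we have
$$\|\xi-t\eta\|-\Lambda\|t\eta\|\ge\|\xi-\eta\|-(1-t+\Lambda t)\|\eta\|\ge\|\xi-\eta\|-\Lambda\|\eta\|.$$
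Thus (6) holds on the whole compact set $\mathcal C$, and there is $c\in(0,1]$ such that
$$\text{(7)}\qquad\|\xi-\eta\|-\Lambda\|\eta\|\ge c\qquad(\eta\in\mathcal C).$$

Suppose that $\mathcal H^{k+1}(\mathcal R(r))=0$ for some $\Lambda$-admissible pair and some $r>0$. Write $P=g+F$ and
$$q(x,y)=\max\{\|x\|/M,\|y\|\},\qquad G=\{(x,y): y\in P(x),\ q(x,y)\le s\}.$$
Choose $s>0$ so small that $\max\{M,2\}s\le r$, that the estimates in (A3) and (A4) apply for $q\le s$, and that
$$\|g(x)\|\le cs/8\qquad\text{for }\|x\|\le Ms.$$
The last requirement can be met by (A2).

The set $G$ is compact, and $Z=\{y-g(x):(x,y)\in G\}$ is a compact subset of $\mathcal R(r)$. Take $\psi$ from Lemma 4.4 with $3\delta<cs/8$, and put
$$\Phi(x,y)=\xi(y)-\psi(y-g(x)).$$
Then $|\Phi|<cs/4$ on $G$. Consequently $\Phi-cq/2$ is greater than $-cs/4$ at the origin, and less than $-cs/4$ at the points of $G$ where $q=s$. It therefore attains its maximum on $G$ at a point $(\bar x,\bar y)$ with $q(\bar x,\bar y)<s$.

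Let $\eta=\nabla\psi(\bar y-g(\bar x))\in\mathcal C$, and choose a unit vector $v$ with $(\xi-\eta)(v)=\|\xi-\eta\|$. For small $t>0$ put $y_t=\bar y+tv$. By (A3) there is $x_t\in P^{-1}(y_t)$ with $\|x_t-\bar x\|\le Mt$. Then $(x_t,y_t)\in G$, and (A4) and (7) give
$$\begin{aligned}\Phi(x_t,y_t)-\Phi(\bar x,\bar y)&=t(\xi-\eta)(v)+\eta\bigl(g(x_t)-g(\bar x)\bigr)+o(t)\\&\ge t\bigl(\|\xi-\eta\|-\Lambda\|\eta\|\bigr)+o(t)\ge ct+o(t).\end{aligned}$$
The term $cq/2$ increases by at most $ct/2$. This contradicts maximality. □

P r o o f  o f  T h e o r e m 4.1. Lemma 3.2 and Proposition 4.2 give all the upper bounds and the asserted examples.

If $\Lambda<1$, Lemma 2.2 shows that $\mathcal R(r)$ is a neighborhood of $0$. Hence $\tau_k(Y)\ge1$ for every $k$, which completes (i). In the remaining lower bounds we may assume that $\Lambda\ge1$.

For (ii), let $1\le\Lambda<\pi(Y)$. Choose $\xi$ of norm one such that every projection onto $\ker\xi$ has norm greater than $\Lambda$. The set
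$$\mathcal K=\{\eta\in Y^*:\|\xi-\eta\|>\Lambda\|\eta\|\}$$
is open and contains $0$. We claim that $\xi\in\operatorname{conv}\mathcal K$.

Otherwise there is $v\in Y$ with $\eta(v)<\xi(v)$ for all $\eta\in\mathcal K$. As $0\in\mathcal K$, we can normalize so that $\xi(v)=1$. Then $Qy=y-\xi(y)v$ is a projection onto $\ker\xi$, so some $\zeta\in Y^*$ satisfies
$$\|\zeta-\zeta(v)\xi\|=\|Q^*\zeta\|>\Lambda\|\zeta\|.$$
Here $\zeta(v)\ne0$, because $\Lambda\ge1$. The functional $\eta=\zeta/\zeta(v)$ belongs to $\mathcal K$ and has $\eta(v)=1$, a contradiction. The claim follows, and Proposition 4.3 applies with $k=1$. Thus $\tau_1(Y)=\pi(Y)$. The Euclidean statement follows from $1\le\tau_k\le\tau_1$.

For (iii), let $\eta_1,\dots,\eta_m$ be the coordinate functionals and let $\xi$ be their average. The dual norm is the sum of the absolute values of the coordinates. If $\eta$ is a convex combination of at most $k$ of the $\eta_i$, then $\|\eta\|=1$. The coordinates of $\xi-\eta$ have sum zero, and at least $m-k$ of them equal $1/m$. Hence
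$$\|\xi-\eta\|\ge2(m-k)/m,$$
and Proposition 4.3 applies whenever $1\le\Lambda<2-2k/m$.

The last assertion is Proposition 4.3 with $k=0$, $N=1$ and $\eta_1=\xi$. □

For the maximum norm, the theorem can be read as a formula for the least possible dimension.

**Corollary 4.5.** *Let $Y=\ell_\infty^m$, $\Lambda>1$ and*
$$d=\max\{1,\lceil m(1-\Lambda/2)\rceil\}.$$
*Every $\Lambda$-admissible pair has $\mathcal H^d(\mathcal R(r))>0$ for all $r>0$. If $m(1-\Lambda/2)$ is not a positive integer, then for some $\Lambda$-admissible pair the range of $F$ has Hausdorff dimension exactly $d$.*

P r o o f. We have $1\le d<m$. If $d\ge2$, then $\Lambda<2-2(d-1)/m\le\tau_{d-1}(Y)$. If $d=1$, use the last assertion of Theorem 4.1. Under the additional assumption, $d>m(1-\Lambda/2)$, and so $\Lambda>\tau_d(Y)$. □

We now apply the examples to method (2).

**Corollary 4.6.** *For every $Y$ of dimension $m\ge2$ and every $\Lambda>1$, there are a $\Lambda$-admissible pair and a linear function $f$ which satisfy all hypotheses of* [15, Theorem 4.1] *except* (H4)*, but for which* (2) *has no solution $x_1$ for almost every $x_0$.*

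*If $m\ge3$ and $\Lambda>\pi(Y)$, the same holds for every $x_0\ne0$, with a Lipschitz function $f$ in place of a linear one.*

P r o o f. Use Proposition 4.2 with $k=m-1$, and let $Z\supset F(X)$ be the $k$-thin set. Put $f(w,t)=Kw$, where $0<2MK<1$. The hypotheses in question hold with $p=0$. A step from $x_0=(w,t)$ requires $-Kw\in Z$, and $Z$ is a null set.

For the second statement take $k=1$. The radial projection of $Z\setminus\{0\}$ to the unit sphere has Hausdorff dimension at most one. Since $m\ge3$, it omits some unit vector $v$. Put $f(x)=-K\|x\|v$. Then $-f(x_0)\notin F(X)$ for all $x_0\ne0$. □

Finally, we drop (A4) and obtain the collapse at every point of one graph.

**Corollary 4.7.** *Let $X=Y\times\mathbf R^2$. There is a map $P:X\to2^Y$ with compact graph such that $P^{-1}$ is $1$-Lipschitz on $B_1$ and the following holds. For every $x^*$ with $P(x^*)\ne\emptyset$, there is a function $g:X\to Y$, smooth off $x^*$ and satisfying $\|g(x)\|\le\|x-x^*\|^2$, such that the range of $P-g$ lies in countably many segments.*

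P r o o f. By Theorem 3.4 there is a $1$-Lipschitz map from $B_1\subset Y$ to the nonempty compact subsets of $\mathbf R^2$ whose graph $G\subset X$ has dimension one. Let $L:X\to Y$ be the coordinate projection. Put $P(x)=\{Lx\}$ on $G$ and $P(x)=\emptyset$ elsewhere. Then $P^{-1}$ is $1$-Lipschitz on $B_1$.

Given $x^*\in G$, take a countable, locally finite cover of $X\setminus\{x^*\}$ by nonempty open sets $U_j$ with $\operatorname{diam}U_j\le\operatorname{dist}(x^*,U_j)^2$. Since $G\setminus\{x^*\}$ has dimension at most one, it is covered by relatively open subsets $V_j\subset U_j$, no three of which have a common point. The sets $V_j\cup(U_j\setminus G)$ are open and cover $X\setminus\{x^*\}$. Let $\{\phi_j\}$ be a smooth partition of unity subordinate to them, choose $c_j\in U_j$, and put
$$g(x)=\sum_j\phi_j(x)\,L(x-c_j)\quad(x\ne x^*),\qquad g(x^*)=0.$$
Then $\|g(x)\|\le\|x-x^*\|^2$. For $x\in G\setminus\{x^*\}$, the point $Lx-g(x)=\sum_j\phi_j(x)Lc_j$ is a convex combination of at most two of the points $Lc_j$. The only other point of the range is $Lx^*$. □

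REFERENCES

[1] J.-P. Aubin, A. Cellina. Differential Inclusions. Springer, Berlin, 1984.

[2] J. Blatter, E. W. Cheney. Minimal projections on hyperplanes in sequence spaces. *Ann. Mat. Pura Appl.* **101** (1974), 215–227.

[3] F. Bohnenblust. Convex regions and projections in Minkowski spaces. *Ann. of Math.* **39** (1938), 301–308.

[4] A. Cellina. On minima of a functional of the gradient: sufficient conditions. *Nonlinear Anal.* **20** (1993), 343–347.

[5] R. Cibulka, M. Fabian, A. Y. Kruger. On semiregularity of mappings. *J. Math. Anal. Appl.* **473** (2019), 811–836; arXiv:1711.04420.

[6] A. L. Dontchev. Local convergence of the Newton method for generalized equations. *C. R. Acad. Sci. Paris Sér. I Math.* **322** (1996), 327–331.

[7] A. L. Dontchev, A. S. Lewis, R. T. Rockafellar. The radius of metric regularity. *Trans. Amer. Math. Soc.* **355** (2003), 493–517.

[8] A. L. Dontchev, R. T. Rockafellar. Implicit Functions and Solution Mappings, 2nd ed. Springer, New York, 2014.

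[9] R. Engelking. Dimension Theory. North-Holland, Amsterdam, 1978.

[10] M. H. Geoffroy, A. Pietrus. A general iterative procedure for solving nonsmooth generalized equations. *Comput. Optim. Appl.* **31** (2005), 57–67.

[11] H. Halkin. Implicit functions and optimization problems without continuous differentiability of the data. *SIAM J. Control* **12** (1974), 229–236.

[12] R. C. James. Inner products in normed linear spaces. *Bull. Amer. Math. Soc.* **53** (1947), 559–564.

[13] W. B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman. Lipschitz quotients from metric trees and from Banach spaces containing $\ell_1$. *J. Funct. Anal.* **194** (2002), 332–346.

[14] A. Kolmogoroff. Über offene Abbildungen. *Ann. of Math.* **38** (1937), 36–38.

[15] R. T. Marinov. An iterative procedure for solving nonsmooth generalized equation. *Serdica Math. J.* **34** (2008), 441–454.

[16] P. Mattila. Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press, Cambridge, 1995.
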